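# Using Linear Comparison to Prove Rust's Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of Rust's (1997) theorem that randomization breaks the curse of dimensionality for discounted decision problems on $[0,1]^d$ with finitely many actions, bounded utility, and a bounded transition density that is Lipschitz in the current state. As in the original, the cost is polynomial in $d$ and in these bounds. Chaining and entropy integrals are replaced by a two-point comparison with linear functions, due to Maurer (2016) and proved here in full. The argument recovers the finite horizon, infinite horizon and multigrid complexity bounds, for expected error in the supremum norm and with no logarithmic loss. It also lowers their factor $|A|^5d^4$ to $|A|(d+\log|A|)^4$.

**Keywords:** dynamic programming, random Bellman operator, computational complexity, symmetrization, contraction inequality

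## 1. Introduction

This paper gives a short, self-contained proof of the complexity bounds of Rust (1997) for *discrete decision processes* (DDPs). In a DDP, an agent observes a state $s\in[0,1]^d$, picks an action $a$ from a finite set $A$, and receives utility $u(s,a)$. The next state has density $p(\cdot|s,a)$, and the future is discounted by $\beta\in(0,1)$. The computational task is to approximate the optimal value function to within $\epsilon$ at all states. Chow and Tsitsiklis (1989, 1991) showed that for Lipschitz data the worst case cost of deterministic methods is of order $\epsilon^{-2d}$.

Rust proposed replacing the integral in Bellman's equation by a weighted average over $N$ random states. Suppose that $K_u$ bounds $u$, and that $K_p$ bounds both $p$ and its root mean square Lipschitz constant in $s$. Suppose also that $\beta K_u>(1-\beta)\epsilon$, since otherwise the future can be ignored. Rust's main result is that an expected uniform error of $\epsilon$ can be attained at cost

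$$
O\left(H\,\frac{|A|^5d^4K_u^4K_p^4}{(1-\beta)^8\epsilon^4}\right), \tag{1.1}
$$

where $H=T$ for a finite horizon $T$ and $H=1/|\log\beta|$ for an infinite horizon. These are his Theorems 4.1 and 4.2.

The hard step is to show that the Monte Carlo error is $O(d/\sqrt N)$ at all states simultaneously, for every $N$. Rust represents the limiting error as an integral against a Brownian bridge and bounds it by the chaining inequality of Pollard (1989). He then estimates covering numbers, evaluates an entropy integral, and returns to finite samples by symmetrization. The familiar elementary substitute is a union bound over one fine grid, but that introduces a factor $\sqrt{\log N}$ and so does not give (1.1).

Later work has developed the method in several directions. Szepesvári (2001) obtained polynomial bounds for related planning algorithms. Kristensen, Mogensen, Moon and Schjerning (2021) gave a limit theory for smoothed versions. Belomestny, Schoenmakers and Zorina (2024) treated more general state and action spaces, again using a bound from empirical process theory. Bray (2022) showed that the class of problems on which Rust's method has polynomial cost is narrow. I know of no earlier proof of (1.1) that dispenses with chaining.

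The proof here rests on one observation. In the expected maximum of a sum of Lipschitz functions with random signs, each term can be replaced by a random *linear* function without decreasing the expectation. Checking this takes only two points of the domain. Once every term has been replaced, the sum is linear and can be maximized over a cube one coordinate at a time. If the action and the sign of the error are written as extra binary coordinates, the same computation also handles the maximum over actions and the absolute value. For Rust's normalized random Bellman operator $\hat\Gamma_N$, the true operator $\Gamma$, and any fixed bounded function $W$, the result is

$$
E\|\hat\Gamma_NW-\Gamma W\|\le\frac{6\beta nK_p\|W\|}{\sqrt N},
\qquad n=d+\lceil\log_2(2|A|)\rceil . \tag{1.2}
$$

Beyond independence, the only probabilistic facts used are Jensen's inequality and the mean absolute value of a linear combination of independent normal variables.

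The replacement argument is not mine. It is a special case of the vector contraction inequality of Maurer (2016), and I follow his proof, which extends the proof by Meir and Zhang (2003) of the contraction principle of Ledoux and Talagrand (1991). Symmetrization is classical; see Pollard (1989). The random operators, the treatment of their normalization and the error recursion are as in Rust (1997), whose multigrid scheme adapts Chow and Tsitsiklis (1991). What this paper contributes is the use of Maurer's argument, together with the binary coding, in place of all the remaining empirical process theory.

Section 2 states the assumptions. Section 3 gives the steps leading to (1.2). Section 4 derives all the complexity bounds from one recursion, and Section 5 discusses their scope. The proofs for Sections 3 and 4 are in the appendix, and none relies on a result from the papers cited.

## 2. Bellman Operators

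Let $S=[0,1]^d$. Write $|\cdot|$ for the Euclidean norm of a vector, and $B$ for the Banach space of bounded Borel functions on $S$ with the supremum norm $\|\cdot\|$. All integrals are over $S$.

**Definition 2.1:** *A **DDP** consists of a finite nonempty action set $A$, a discount factor $\beta\in(0,1)$, and Borel functions $u(s,a)$ and $p(x|s,a)$ such that each $p(\cdot|s,a)$ is a probability density on $S$.*

Throughout the paper the following hold for all $x,s,s'\in S$ and $a\in A$:

**(H1)** $|u(s,a)|\le K_u$.

**(H2)** $p(x|s,a)\le K_p$.

**(H3)** $|p(x|s,a)-p(x|s',a)|\le\ell(x)|s-s'|$, where $\ell\ge0$ is Borel and $\int\ell(x)^2dx\le K_p^2$.

These are Rust's conditions (3.7) and (A4). His Lipschitz condition on $u$ is not needed. Since $S$ has volume one, (H2) forces $K_p\ge1$.

**Definition 2.2:** *The **Bellman operator** $\Gamma:B\to B$ is*

$$
\Gamma W(s)=\max_{a\in A}\,[u(s,a)+\beta PW(s,a)],
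\qquad PW(s,a)=\int W(x)p(x|s,a)\,dx. \tag{2.1}
$$

For real numbers $y_a$ and $z_a$,

$$
|\max_a y_a-\max_a z_a|\le\max_a|y_a-z_a|. \tag{2.2}
$$

Since $P$ is linear and $|PW|\le\|W\|$, it follows that

$$
\|\Gamma U-\Gamma W\|\le\beta\|U-W\|,\qquad \|\Gamma W\|\le K_u+\beta\|W\|. \tag{2.3}
$$

Thus $\Gamma$ is a contraction that preserves the ball of radius $K_v=K_u/(1-\beta)$ about zero. With horizon $T$, the value functions are $V_{T-t}=\Gamma^{t+1}0$ for $0\le t\le T$. With an infinite horizon, the value function is the unique fixed point $V=\Gamma V$. All of them have norm at most $K_v$.

## 3. Random Bellman Operators

### 3.1 Definitions and a Reduction to Sample Means

Let $X_1,\dots,X_N$ be independent and uniform on $S$, and set

$$
\tilde P_NW(s,a)=\frac1N\sum_{i=1}^NW(X_i)p(X_i|s,a),
\qquad
\hat P_NW=\frac{\tilde P_NW}{\tilde P_N1}, \tag{3.1}
$$

with the convention $0/0=0$.

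**Definition 3.1:** *The **random Bellman operator** $\tilde\Gamma_N$ and its **normalized** version $\hat\Gamma_N$ are given by (2.1) with $\tilde P_N$ and $\hat P_N$, respectively, in place of $P$.*

For every sample, $\hat P_N$ is linear and $|\hat P_NW|\le\|W\|$. Hence $\hat\Gamma_N$ also satisfies (2.3). The errors of both operators are controlled by

$$
\Delta_N(W)=\max_{s\in S,\,a\in A}|\tilde P_NW(s,a)-PW(s,a)|. \tag{3.2}
$$

**Lemma 3.1:** *For every sample and every $W\in B$,*

$$
\|\tilde\Gamma_NW-\Gamma W\|\le\beta\Delta_N(W),
\qquad
\|\hat\Gamma_NW-\Gamma W\|\le\beta\big[\Delta_N(W)+\|W\|\Delta_N(1)\big].
$$

By (H3), the expression maximized in (3.2) is continuous in $s$, so $\Delta_N(W)$ is measurable. The function $\hat\Gamma_NW$ may jump where $\tilde P_N1$ vanishes. Expectations of norms involving it can be read as outer expectations, since only monotonicity, subadditivity and positive homogeneity are applied to them.

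### 3.2 Error Bounds by Linear Comparison

Let $\Theta$ be a nonempty compact subset of $[0,1]^n$. Let $\sigma$ be a uniform random sign, and let $g\in\mathbb R^n$ have independent normal coordinates with mean zero and variance $\pi/2$. This variance is chosen so that

$$
E|g\cdot v|=|v|\qquad\text{for every }v\in\mathbb R^n. \tag{3.3}
$$

The first step replaces a single Lipschitz function by a linear one.

**Lemma 3.2 (Maurer):** *If $h:\Theta\to\mathbb R$ is continuous and $f:\Theta\to\mathbb R$ is $L$-Lipschitz, then*

$$
E\max_{\theta\in\Theta}\,[h(\theta)+\sigma f(\theta)]
\le E\max_{\theta\in\Theta}\,[h(\theta)+L\,g\cdot\theta].
$$

Using the lemma once for each sample point gives a maximal inequality.

**Theorem 3.1:** *Let $f:S\times\Theta\to\mathbb R$ be bounded and Borel. Suppose that each $f(x,\cdot)$ is $L(x)$-Lipschitz, where $L$ is Borel and $\int L(x)^2dx\le K^2$. Then for every $N\ge1$,*

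$$
E\max_{\theta\in\Theta}\left[\frac1N\sum_{i=1}^Nf(X_i,\theta)-\int f(x,\theta)\,dx\right]\le\frac{nK}{\sqrt N}.
$$

In the application, $\theta$ records a state, an action and a sign. From now on, therefore,

$$
n=d+\lceil\log_2(2|A|)\rceil\le d+|A|\le 2d|A|. \tag{3.4}
$$

**Theorem 3.2:** *Under (H1)–(H3), for every $N\ge1$ and every nonrandom $W\in B$,*

$$
E\|\tilde\Gamma_NW-\Gamma W\|\le\frac{3\beta nK_p\|W\|}{\sqrt N},
\qquad
E\|\hat\Gamma_NW-\Gamma W\|\le\frac{6\beta nK_p\|W\|}{\sqrt N}.
$$

By (3.4), this gives Rust's Theorem 3.4 and its corollary, with explicit constants.

## 4. Complexity Bounds for Successive Approximations and Multigrid

Cost is counted in the real number model, with one unit for an arithmetic operation, a comparison, an evaluation of $u$ or $p$, or a uniform draw from $[0,1]$. The function $\hat\Gamma_NW$ is determined by the sample and the $N$ numbers $W(X_i)$. From these it can be evaluated at any state in $O(|A|N)$ operations, and the algorithms return their answers in this form. One iteration of $\hat\Gamma_N$ on the sample costs $O(|A|N^2)$.

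As in Rust (1997), assume that

$$
\beta K_u>(1-\beta)\epsilon>0. \tag{4.1}
$$

For larger $\epsilon$, (2.3) shows that $\Gamma0=\max_au(\cdot,a)$ is already within $\epsilon$ of every value function. Define

$$
D=\frac{6\beta nK_uK_p}{(1-\beta)^2},
\qquad
M=\frac{|A|\,n^4K_u^4K_p^4}{(1-\beta)^8\epsilon^4}. \tag{4.2}
$$

All constants implied by $O(\cdot)$ below are absolute. The three complexity bounds come from one estimate.

**Lemma 4.1:** *Let $W\in B$ be nonrandom with $\|W\|\le K_v$. Let $U$ be a random element of $B$, which may depend on the sample. Under (H1)–(H3), for every $t\ge0$,*

$$
E\|\hat\Gamma_N^tU-\Gamma^tW\|\le\beta^tE\|U-W\|+\frac D{\sqrt N}.
$$

**Theorem 4.1 (finite horizon):** *Assume (H1)–(H3) and (4.1), and let $T\ge1$. With $N=\lceil D^2/\epsilon^2\rceil$, the functions $\hat V_{T-t}=\hat\Gamma_N^{t+1}0$ satisfy*

$$
E\|\hat V_t-V_t\|\le\epsilon,\qquad t=0,\dots,T.
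$$

*They are computed at total cost $O(TM)$.*

**Corollary (infinite horizon):** *Assume (H1)–(H3) and (4.1). With $N=\lceil4D^2/\epsilon^2\rceil$ and $t=\lceil\log(2K_v/\epsilon)/|\log\beta|\rceil$, successive approximation gives $E\|\hat\Gamma_N^t0-V\|\le\epsilon$ at cost*

$$
O\left(\frac{M\log(2K_v/\epsilon)}{|\log\beta|}\right).
$$

The multigrid method removes the logarithm in the numerator by doing the early iterations on small samples. Let $m=\lceil\log4/|\log\beta|\rceil$, and let $k^*$ be the least integer with $2^{k^*}\ge2D/\epsilon$. Start from $U_0=\Gamma0$. At stage $k=1,\dots,k^*$, draw $N_k=4^k$ points and set

$$
U_k=\hat\Gamma_{N_k}^{\,m}U_{k-1}. \tag{4.3}
$$

Rust ends each stage by a test on an expected residual, and needs a further lemma to bound the number of iterations. Fixing that number in advance makes both unnecessary.

**Theorem 4.2 (multigrid):** *Assume (H1)–(H3) and (4.1). Then $E\|U_{k^*}-V\|\le\epsilon$, and $U_{k^*}$ is computed at cost $O(M/|\log\beta|)$.*

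By (3.4), $|A|n^4\le16|A|^5d^4$, so Theorems 4.1 and 4.2 prove both cases of (1.1). Rust states his corollary with $\log(1/((1-\beta)\epsilon))$ in the numerator. For fixed $K_u$ this has the same order as the logarithm above as $\epsilon\to0$. His complexity bound in that form also follows from Theorem 4.2, with an absolute constant, whenever $(1-\beta)\epsilon\le1/2$.

## 5. Extensions and Open Questions

Theorem 4.1 remains valid when $u$ and $p$ depend on the period and satisfy (H1)–(H3) with common constants. One applies the one-step inequality (6.3) below to each period's operators. Lebesgue measure also plays no special role. The error bounds hold, with the same proofs, for any Borel probability measure on $S$, provided the sample, the densities and the integral in (H3) all refer to that measure.

The cost is polynomial in $d$ when $K_u$, $K_p$ and $|A|$ grow at most polynomially. This condition on $K_p$ is a strong one, as Bray (2022) explains, and the new proof does not relax it.

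No optimality is claimed for the bounds. In particular, (H2) limits how far a density can vary across the cube, and the proof of Theorem 3.2 makes no use of this when the action and sign are held fixed. I do not know whether an equally short argument could exploit it to lower the power of $d$.

## 6. Appendix: Proofs

**Proof of Lemma 3.1:** The first inequality follows from (2.2). For the second, note that $\tilde P_NW=(\tilde P_N1)(\hat P_NW)$, even where $\tilde P_N1=0$. Therefore

$$
\hat P_NW-PW=(\tilde P_NW-PW)+(1-\tilde P_N1)\,\hat P_NW.
$$

Now use $P1=1$, $|\hat P_NW|\le\|W\|$ and (2.2). ∎

**Proof of Lemma 3.2:** Let $\theta^+$ maximize $h+f$, and let $\theta^-$ maximize $h-f$. For each value of $g$, substitute one of these points into each of the two maxima below, in whichever order gives the larger sum:

$$
\max_\theta[h(\theta)+Lg\cdot\theta]+\max_\theta[h(\theta)-Lg\cdot\theta]
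\ge h(\theta^+)+h(\theta^-)+L\,|g\cdot(\theta^+-\theta^-)|.
$$

Take expectations. By the symmetry of $g$, equation (3.3) and the Lipschitz condition,

$$
\begin{aligned}
2E\max_\theta[h(\theta)+Lg\cdot\theta]
&\ge h(\theta^+)+h(\theta^-)+L|\theta^+-\theta^-|\\
&\ge h(\theta^+)+f(\theta^+)+h(\theta^-)-f(\theta^-)\\
&=2E\max_\theta[h(\theta)+\sigma f(\theta)].\qquad∎
\end{aligned}
$$

**Proof of Theorem 3.1:** Take copies $X_i'$, $\sigma_i$ and $g_i$ of $X_i$, $\sigma$ and $g$, independent of each other and of the sample. Then

$$
\begin{aligned}
E\max_\theta\sum_i\Big[f(X_i,\theta)-\int f(x,\theta)dx\Big]
&\le E\max_\theta\sum_i[f(X_i,\theta)-f(X_i',\theta)]\\
&=E\max_\theta\sum_i\sigma_i[f(X_i,\theta)-f(X_i',\theta)]\\
&\le2E\max_\theta\sum_i\sigma_if(X_i,\theta)\\
&\le2E\max_\theta\sum_iL(X_i)\,g_i\cdot\theta .
\end{aligned} \tag{6.1}
$$

The first line is Jensen's inequality. The second holds because exchanging $X_i$ with $X_i'$ preserves the joint law. The third splits the maximum into two parts with the same law. For the fourth, take $j=1,\dots,N$ in turn, condition on everything except $\sigma_j$ and $g_j$, and apply Lemma 3.2 to $f(X_j,\cdot)$ with

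$$
h(\theta)=\sum_{i<j}L(X_i)\,g_i\cdot\theta+\sum_{i>j}\sigma_if(X_i,\theta).
$$

Put $G=\sum_iL(X_i)g_i$. Since $\Theta\subset[0,1]^n$, we have $G\cdot\theta\le\sum_{r=1}^n\max(G_r,0)$. Given the sample, each coordinate $G_r$ is symmetric, and its mean absolute value is $(\sum_iL(X_i)^2)^{1/2}$, by (3.3) in dimension $N$. Hence

$$
2E\max_\theta G\cdot\theta\le\sum_{r=1}^nE|G_r|
=nE\Big(\sum_iL(X_i)^2\Big)^{1/2}\le nK\sqrt N, \tag{6.2}
$$

where the last step is Jensen's inequality. Combine (6.1) with (6.2) and divide by $N$. ∎

**Proof of Theorem 3.2:** Give the $2|A|$ pairs $(a,\tau)\in A\times\{-1,1\}$ distinct labels $b(a,\tau)\in\{0,1\}^{n-d}$. Let $\Theta\subset[0,1]^n$ consist of all points $\theta=(s,b(a,\tau))$ with $s\in S$, and define

$$
f(x,\theta)=\tau W(x)p(x|s,a).
$$

The maximum in Theorem 3.1 is then exactly $\Delta_N(W)$.

If $\theta$ and $\theta'$ have the same label, (H3) gives $|f(x,\theta)-f(x,\theta')|\le\|W\|\ell(x)|\theta-\theta'|$. If their labels differ, then $|\theta-\theta'|\ge1$, while (H2) gives $|f(x,\theta)-f(x,\theta')|\le2K_p\|W\|$. So we may take $L(x)=\|W\|(\ell(x)+2K_p)$, whose $L^2$ norm is at most $3K_p\|W\|$. Theorem 3.1 yields

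$$
E\Delta_N(W)\le\frac{3nK_p\|W\|}{\sqrt N}.
$$

Insert this bound, for $W$ and for the constant function $1$, into Lemma 3.1. ∎

**Proof of Lemma 4.1:** Since $\hat\Gamma_N$ is a contraction for every sample,

$$
\|\hat\Gamma_NU-\Gamma W\|\le\beta\|U-W\|+\|\hat\Gamma_NW-\Gamma W\|.
$$

The function $W$ is nonrandom, so Theorem 3.2 applies to the last term and gives

$$
E\|\hat\Gamma_NU-\Gamma W\|\le\beta E\|U-W\|+(1-\beta)\frac D{\sqrt N}. \tag{6.3}
$$

By (2.3), the pair $(\hat\Gamma_NU,\Gamma W)$ again satisfies the hypotheses of the lemma. Iterate (6.3) and sum the geometric series. ∎

The remaining proofs use two consequences of (4.1), (4.2) and $K_p\ge1$:

$$
D/\epsilon>n>d,\qquad |A|(D/\epsilon)^4=6^4\beta^4M. \tag{6.4}
$$

The first shows that rounding the sample sizes up changes them by at most a constant factor. It also shows that, for the final sample size $N$, the cost $O(dN)$ of all the random draws is $O(N^2)$.

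**Proof of Theorem 4.1:** Lemma 4.1 with $U=W=0$ bounds each expected error by $D/\sqrt N\le\epsilon$. The cost is $O(T|A|N^2)$, which is $O(TM)$ by (6.4). ∎

**Proof of Corollary to Theorem 4.1:** Lemma 4.1 with $U=0$ and $W=V$ bounds the expected error by $\beta^tK_v+D/\sqrt N\le\epsilon$. By (4.1), $K_v/\epsilon>1/\beta$, so the ceiling in the definition of $t$ at most doubles its argument. The cost is $O(t|A|N^2)=O(tM)$. ∎

**Proof of Theorem 4.2:** Let $e_k=E\|U_k-V\|$. By (2.3), $e_0\le\beta K_v\le D$. Since $\beta^m\le1/4$, Lemma 4.1 with $U=U_{k-1}$ and $W=V$ gives

$$
e_k\le\tfrac14e_{k-1}+2^{-k}D.
$$

By induction $e_k\le2^{1-k}D$, and so $e_{k^*}\le\epsilon$.

Stage $k$ costs $O(m|A|N_k^2)$, including the evaluation of $U_{k-1}$ at the new points. These costs grow geometrically, and $N_{k^*}<16D^2/\epsilon^2$. By (6.4) their sum is $O(m\beta^4M)$. Finally,

$$
m\beta^4\le\frac{\beta|\log\beta|+\log4}{|\log\beta|}\le\frac2{|\log\beta|}.\qquad∎
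$$
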